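# Nearest Neighbor Descent Runs in Smoothed Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor descent (NN-Descent) is a standard method for building the $K$-nearest neighbor graphs used in clustering, manifold learning and vector search. Experiments suggest that it converges in $O(\log_K n)$ rounds. However, the published analysis of this behavior replaces its selection rule by range queries. This paper analyzes the original rule. We draw $n$ points from a Lipschitz density on a torus of fixed dimension and perturb each distance by a random relative error of size $1/\mathrm{polylog}\,n$. With lists of polylogarithmic length, NN-Descent then finds the *exact* $K$-nearest neighbor graph in $\lceil\log_K n\rceil+1$ rounds and $n\,\mathrm{polylog}\,n$ time. The number of rounds is tight up to an additive constant. The proof shows that the current graph depends only weakly on the fine positions of the points, which therefore supply new randomness in every round.

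## 1 Introduction

Many learning algorithms begin by linking each data point to its $K$ nearest neighbors. NN-Descent (Dong et al., 2011) builds this graph by local search. Every point starts with $K$ random neighbors, inspects the neighbors of its neighbors, keeps the best $K$, and repeats. The method needs no coordinates and no auxiliary index, and it is used, for instance, in UMAP (McInnes et al., 2018).

Its speed is poorly understood. Dong et al. give a heuristic argument that treats the lists as independent uniform samples in every round. Baron and Darling (2019, §3.1) conjecture that $\lceil 2\log_K n\rceil$ rounds suffice whenever the method works. Experiments support the conjecture (Baron and Darling, 2022), and later running-time estimates rely on it (Peixoto, 2024). Baron and Darling prove a near-linear bound for a different algorithm, based on range queries. They leave NN-Descent itself open even for random points on a circle (2019, §4.2). This leads to our main question:

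> *Does NN-Descent, with its own selection rule, find the nearest neighbor graph of low-dimensional data in $n\,\mathrm{polylog}\,n$ time?*

There are two obstacles. First, the algorithm is random only at initialization, while an edge found in round $t$ descends from up to $2^t$ initial edges. For polylogarithmic $K$, this number soon exceeds every power of $K$. Second, the radius of each list depends on the other lists. An estimate that loses a constant factor per round becomes useless long before the algorithm finishes.

We answer the question positively in the sense of smoothed analysis (Spielman and Teng, 2004): the algorithm is unchanged, and its input carries a small random perturbation. We overcome the first obstacle with a decoupling lemma that extracts new randomness from the data in each round. We overcome the second with a maximum principle under which the errors in the radii only add up. To our knowledge, this is the first $n\,\mathrm{polylog}\,n$ guarantee for the original selection rule on random geometric data.

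## 2 Problem Setup

**Notation.** Let $L=\log n$. Graphs have vertex set $[n]$ and are identified with their edge sets. We write $G(v)$ for the neighbors of $v$ and $G[W]$ for an induced subgraph. The graph $G^2$ joins distinct vertices that have a common neighbor in $G$.

The expression $a=(1\pm\gamma)b$ means $|a-b|\le\gamma b$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the dimension, the norm and the density. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We take polynomial-size union bounds over such events without comment.

### 2.1 Smoothed Input Model

Fix $d\ge1$ and any norm on $\mathbb R^d$, scaled so that its unit ball has volume one. It induces a distance on the torus $\mathbb R^d/\mathbb Z^d$. Fix a strictly positive Lipschitz density $f$ on the torus.

**Definition 1 (Smoothed instance).** Draw $X_1,\dots,X_n$ independently from $f$. For each unordered pair, independently draw $\xi_{uv}$ with density $e^{-|x|}/2$. The input with noise level $\tau>0$ is
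$$D(u,v)=\|X_u-X_v\|\,e^{\tau\xi_{uv}}.$$

The perturbation is symmetric and is drawn once. Repeated evaluations of a pair return the same value.

### 2.2 Objective

Let $B^*(v)$ consist of the $K$ points $w\ne v$ with the smallest $D(v,w)$. We call them the *true neighbors* of $v$. The goal is to recover $B^*(v)$ for every $v$. Cost is the number of evaluations and comparisons of $D$.

## 3 The NN-Descent Algorithm

We study the basic algorithm of Dong et al. (2011).

> **Algorithm 1 (NN-Descent).**
>
> 1. Independently for each $v$, let $B_0(v)$ be a uniform $K$-subset of $[n]\setminus\{v\}$.
> 2. For $t=0,1,\dots$:
>    - Let $G_t$ join $u$ and $v$ if $u\in B_t(v)$ or $v\in B_t(u)$.
>    - Form the candidate sets $C_t(v)=B_t(v)\cup G_t^2(v)$.
>    - Let $B_{t+1}(v)$ be the $K$ candidates $w\in C_t(v)$ with the smallest $D(v,w)$.

The *radius* of a list is $R_t(v)=\max_{w\in B_t(v)}D(v,w)$. A true neighbor that becomes a candidate enters the list and never leaves it.

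With linear-time selection, round $t+1$ costs $O(\sum_u|G_t(u)|^2)$. This is at most $O(nK)$ times the maximum degree of $G_t$.

**Connection to range queries.** The variant analyzed by Baron and Darling (2019) selects candidates using prescribed radii. In Algorithm 1 the radii are order statistics of dependent data, and controlling them is the main part of the analysis.

## 4 Convergence Guarantee

**Motivating example.** Take uniform points on a circle, and suppose that every list is spread evenly over an arc of length $\ell$ around its owner. Each point then has about $K^2$ candidates in an arc of comparable length. The best $K$ occupy an arc of length about $\ell/K$, so about $\log_K n$ rounds should suffice. This reasoning assumes that the candidates stay distinct and evenly spread, and that the graph does not split into interleaved communities. We prove all three.

**Theorem 1.** *Let $n$ be sufficiently large, and suppose that*
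$$\tau\le(\log n)^{-3},\qquad \tau^{-400d}\le K\le n^{1/10}.$$
*With probability at least $1-n^{-2}$, Algorithm 1 has the following properties on a smoothed instance.*

1. *For $t\ge\lceil\log_K n\rceil+1$, we have $B_t(v)=B^*(v)$ for every $v$.*
2. *For $t\le\lfloor\log_K n\rfloor-2$, we have $|B_t(v)\cap B^*(v)|=O(K^{0.99})$ for every $v$.*
3. *One round costs $O(nK^3)$, and every other round costs $O(nK^2)$.*

For the smallest admissible $K$, the total cost is $n\cdot\mathrm{poly}(1/\tau)$. At $\tau=(\log n)^{-3}$ it is $n(\log n)^{O(d)}$. The theorem thus proves the conjectured round bound in this model, and shows that the leading constant is $1$.

A user who has exact distances can also add the perturbation deliberately.

**Corollary 1.** *Under the same conditions, with probability at least $1-n^{-2}$, each final list contains the $\lfloor K/2\rfloor$ nearest neighbors of its owner in the unperturbed distance.*

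**Scope.** The proof needs $\tau>0$ and a growing $K$, and we have not optimized the exponent $400d$. It does not cover constant $K$, or a run on unperturbed distances.

## 5 Tracking the Lists Across Scales

### 5.1 Scales and Definitions

Set
$$\varepsilon=K^{-1/(100d)},\quad \eta=\tau L,\quad \delta=\tau L^2,\quad m=3d,\quad \lambda=K^{0.55},\quad \alpha_j=\varepsilon\tau^{2j-1}.$$
The assumptions give $\varepsilon\le\tau^4$, $\tau\ge K^{-1/400}$ and $\delta L\le1$. They also give $K^{-0.1}\le\alpha_j\le\tau^3$ for $0\le j\le m$.

The length scale, predicted radius and predicted candidate density at time $t$ are
$$r_t=K^{-t/d},\qquad \rho_t(x)=(4K^tf(x))^{-1/d},\qquad \theta_t(x)=4K^{t+2}f(x).$$
Note that $\theta_t\rho_{t+1}^d=K$. The predicted edge densities are $p_0=2K/n$ and $p_t=4K^{t+1}/n$ for $t\ge1$. Let $T$ be the largest $t$ with $p_t\le K^{-0.1}$. Then $T=o(L)$ and
$$\lfloor\log_Kn\rfloor-2\le T\le\lceil\log_Kn\rceil-2.\tag{1}$$

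Let $\sigma_t$ be the power of two in $[\varepsilon r_t,2\varepsilon r_t)$. A *$t$-cell* is a cube of side $\sigma_t$ with corners in $(\sigma_t/2)\mathbb Z^d$. Its volume is $\asymp K^{-t-0.01}$.

The $t$-cells form $2^d$ tilings. In at least one of them, a given point is *central*, meaning that its sup-distance to the boundary of its tile is at least $\sigma_t/4$. Cells with corners in $\sigma_t\mathbb Z^d$ are called *standard*. The standard $(t+1)$-cells refine every tiling by $t$-cells. For a cell $Q$, let $x_Q$ be its center and $V_Q=\{w:X_w\in Q\}$.

**Definition 2 (Jumbledness and excess).** A symmetric nonnegative matrix $A$ is *$(p,\Lambda)$-jumbled* if
$$x^\top Ay\le p\|x\|_1\|y\|_1+\Lambda\|x\|_2\|y\|_2\qquad\text{for all }x,y\ge0.$$
For graphs we use the adjacency matrix. The *excess* at $v$ is
$$\operatorname{exc}(G,v)=\sum_w\big(|G(v)\cap G(w)|-1\big)_+.$$

Jumbledness rules out communities, and small excess says that two-step walks mostly have distinct endpoints. Both properties pass to subgraphs.

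**Definition 3 (Envelope and thin sets).** Let $U^a_a=G_a$. For $s>a$, let $U^a_s$ consist of the pairs $uw\in U^a_{s-1}\cup(U^a_{s-1})^2$ with
$$\|X_u-X_w\|\le(1+\delta)\max\{\rho_s(X_u),\rho_s(X_w)\}.$$
Given a set $E$ of pairs and a level $s$, its *descendants* are defined as follows. First, $E_s=E\cap U^a_s$. Next, $E_{i+1}$ consists of the edges of $U^a_{i+1}$ whose ends are joined by a two-step path in $U^a_i$ that uses an edge of $E_i$.

We call $E$ *$\mu$-thin at $(a,s)$* if, for $s\le i\le a+m$, every vertex has at most $\mu K^{0.99}$ neighbors under $E_i$ in each $i$-cell. In that case $E_i$ has degrees $O(\mu K)$.

Finally, let $\operatorname{Crit}_s(\alpha)$ be the set of pairs $uw$ with $w\in C_{s-1}(u)$ and $|\log(D(u,w)/R_s(u))|\le\alpha$. These are the close decisions of round $s$.

### 5.2 Invariants

For suitable constants $c_1,c_2$, put $\delta_t=c_1(t+1)\eta$ and $\pi_t=e^{c_2(t+1)\delta}p_t$. For $t\le T+m$ we have $\delta_t=o(\delta)$ and $\pi_t=(1+o(1))p_t$. We maintain the following properties for all $v$.

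- **(D$_t$) Density.** If a $t$-cell $Q$ is within sup-distance $\sigma_t$ of $X_v$, then $G_t$ has $(1\pm\delta_t)\theta_t(X_v)|Q|$ two-step walks from $v$ to $V_Q$.
- **(X$_t$) Excess.** $\operatorname{exc}(G_t,v)\le K^{1.96}$.
- **(R$_t$) Radii.** $R_t(v)=(1\pm\delta/2)\rho_t(X_v)$. Moreover, every interval $I\subseteq\log\rho_t(X_v)+[-1,1]$ of length at least $K^{-1/2}$ contains $\asymp|I|K$ of the values $\log D(v,w)$, $w\in C_{t-1}(v)$.
- **(U$_a$) Envelope.** For $a<s\le a+m$:
  - (i) In $U_s^a$, each vertex has degree at most $(1+O(\delta))K$ and has $O(K^{0.99})$ neighbors in each $s$-cell.
  - (ii) $U_s^a$ is $(\pi_s,\lambda)$-jumbled.
  - (iii) Let $\mu\in[K^{-1/2},1]$ be a power of two, and let $M$ contain each pair independently with probability $\mu$. With probability at least $1-n^{-10}$ over $M$ alone, $M\cup U^a_{s-1}$ is $O(\mu)$-thin at $(a,s)$.
- **(C$_s$) Close decisions.** For $\max(s-m,0)\le a<s$ and $0\le j\le m$, the set $\operatorname{Crit}_s(2\alpha_j)\cup U^a_{s-1}$ is $O(\alpha_j/\tau)$-thin at $(a,s)$.

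Let $\mathcal E_0$ be the event that all of the following hold:

- every $|\xi_{uv}|\le5L$;
- $G_0$ has degrees $(1\pm\eta)2K$ and is $(\pi_0,\lambda)$-jumbled;
- (D$_0$) and (X$_0$).

On this event, $D(u,v)=(1\pm6\eta)\|X_u-X_v\|$. We obtain $\mathcal E_{t+1}$ from $\mathcal E_t$ by adding (U$_t$), (R$_{t+1}$), (D$_{t+1}$), (C$_{t+1}$) and, if $t+1<T$, (X$_{t+1}$).

**Proposition 1.** *We have $\Pr(\mathcal E_0)\ge1-n^{-3}$, and $\Pr(\mathcal E_t\setminus\mathcal E_{t+1})=O(n^{-10})$ for $t<T$.*

**Proposition 2.** *On $\mathcal E_T$, outside an event of probability $n^{-\omega(1)}$, the following hold. For every $v$, we have $|B_T(v)\cap B^*(v)|=O(K^{0.99})$ and $B_{T+3}(v)=B^*(v)$. For $t\ge T+2$, the graph $G_t$ has degrees $O(K)$.*

*Proof of Theorem 1.* Parts 1 and 2 follow from the two propositions and (1). For $1\le t\le T$, property (R$_t$) gives $G_t\subseteq U_t^{t-1}$, so $G_t$ has degrees $O(K)$. The remaining graph $G_{T+1}\subseteq G_T\cup G_T^2$ has degrees $O(K^2)$. This proves part 3. ∎

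### 5.3 Decoupling

Both propositions rest on the next lemma. Say that the positions are *nearly uniform* given a $\sigma$-field $\mathcal G$ if each $X_w$, conditionally on $\mathcal G$ and all other positions, has a density within a factor $1\pm O(\varepsilon)$ of the uniform density on its tile.

**Lemma 1 (Decoupling).** *Fix $t\le T$ and a tiling by $t$-cells. There exist:*

- *a $\sigma$-field $\mathcal G$ that determines the tile of every point, and the noise of every pair within a tile;*
- *$\mathcal G$-measurable graphs $G^-\subseteq G^+$, with $G^-\subseteq G_t\subseteq G^+$ on $\mathcal E_t$;*
- *a $\mathcal G$-measurable event $\mathcal F\supseteq\mathcal E_t$.*

*Write $H^-=(G^-)^2$ and $H^+=G^+\cup(G^+)^2$. The following hold on $\mathcal F$.*

*(a) The positions are nearly uniform given $\mathcal G$, and $|\xi_{uw}|\le5L$ within tiles.*

*(b) $G^+$ is $(\pi_t,\lambda)$-jumbled and has degrees at most $(1+O(\delta))p_{t+1}/p_t$.*

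*(c) Let the tile $Q$ equal or touch the tile of $u$. Each of $G^\pm$ has $(1\pm(\delta_t+\eta))\theta_t(x_Q)|Q|$ two-step walks from $u$ to $V_Q$. If $t<T$, the two numbers $|H^\pm(u)\cap V_Q|$ satisfy the same estimate and differ by at most $\eta\theta_t(x_Q)|Q|$.*

## Appendix A. Related Works

**NN-Descent.** The closest work is that of Baron and Darling (2019). They prove an $O(n\log n)$ bound for their range-query variant on a homogeneous Poisson process. They also show that the neighbor-of-a-neighbor principle fails for generic metric rankings, so some geometric assumption is necessary. Theorem 1 treats the original selection rule, allows nonuniform densities, and bounds the number of rounds from both sides.

**Other neighbor search methods.** Near-linear constructions by different algorithms are classical in low dimension (Vaidya, 1989; Karger and Ruhl, 2002), also when only comparisons are available (Tschopp and Diggavi, 2009). Our result concerns the behavior of NN-Descent and does not improve those running times.

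**Techniques.** Definition 2 is a one-sided form of the jumbledness of Thomason (1987). Alternately squaring and sparsifying a graph is familiar from Rozenman and Vadhan (2005). Lemma 3(a) below is a one-sided counterpart of bounds for random submatrices (Rudelson and Vershynin, 2007). Its proof describes a large set by a small sample, an idea used by Kleitman and Winston (1982) and Alon et al. (2003).

## Appendix B. Proof of Lemma 1

Let $a=\max(t-m,0)$. The plan is to reveal the first $a$ rounds exactly and to approximate the remaining ones.

### B.1 A Shadow Run

Let $\tilde X_w$ be the center of the tile of $w$. Call a pair $uw$ *long* if $a\ge1$ and $\|\tilde X_u-\tilde X_w\|\ge\sigma_a$. Call all other pairs *short*.

Run $a$ rounds from $B_0$, using $D$ on long pairs and $\|\tilde X_u-\tilde X_w\|e^{\tau\xi_{uw}}$ on short pairs. Break ties by index. Let $P$ be the set of long pairs that this run evaluates, and define
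$$\tilde D(u,w)=\begin{cases}D(u,w),&uw\in P,\\ \|\tilde X_u-\tilde X_w\|e^{\tau\xi_{uw}},&uw\notin P.\end{cases}$$

Let $\mathcal G$ be generated by $B_0$, $\tilde X$, $P$, $(D_e)_{e\in P}$ and $(\xi_e)_{e\notin P}$. The *shadow run* is Algorithm 1 on $\tilde D$, and we mark its objects with tildes. It is $\mathcal G$-measurable, and its first $a$ rounds are the ones just described.

On $\mathcal E_t$, every pair satisfies $|D-\tilde D|=O(\sigma_t)$. If $a\ge1$, short pairs have both values $O(\sigma_a)$, which is far below every radius $R_s(u)$ with $s\le a$. Hence the true and shadow lists agree through round $a$. Since these graphs have degrees $O(K)$, each vertex belongs to $O(LK^2)$ pairs of $P$.

### B.2 The Positions Are Nearly Uniform

Fix $B_0$, the tiles of the points, and a set $P_0$ of long pairs. The event $\{P=P_0\}$ depends only on the noise of short pairs and on $(D_e)_{e\in P_0}$. Change variables from $\xi_e$ to $\log D_e$ for $e\in P_0$. The Jacobian is constant. Therefore the conditional density of $X$ given $\mathcal G$ is proportional, on the product of the tiles, to
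$$\prod_wf(X_w)\prod_{uw\in P}\exp\Big(-\frac{\big|\log D(u,w)-\log\|X_u-X_w\|\big|}{\tau}\Big).$$

Move one point within its tile. The logarithm of the first product changes by $O(\varepsilon)$. The second product is empty if $a=0$. Otherwise its logarithm changes by
$$O\Big(LK^2\,\frac{\sigma_t}{\tau\sigma_a}\Big)=O\Big(\frac{L}{\tau K}\Big)=O(\varepsilon),$$
because $\sigma_t/\sigma_a\asymp K^{-3}$. This gives near uniformity.

### B.3 Sandwiching the Last Rounds

Put $G_a^\pm=\tilde G_a$. Given $G^\pm_{s-1}$, define $H_{s-1}^\pm$ as in the lemma. Let $G_s^\pm$ consist of the pairs $uw\in H^\pm_{s-1}$ with
$$\tilde D(u,w)\le e^{\pm\alpha_{t-s}}\max\{\tilde R_s(u),\tilde R_s(w)\}.$$
These graphs are $\mathcal G$-measurable. We take $G^\pm=G_t^\pm$.

Now work on $\mathcal E_t$. Let $Z_s$ be the union, over $a<i\le s$, of the level-$s$ descendants of $\operatorname{Crit}_i(2\alpha_{t-i})\cup U^a_{i-1}$ started at level $i$. We claim that for $a\le s\le t$,
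$$G_s^-\subseteq G_s\cap\tilde G_s,\qquad G_s\cup\tilde G_s\subseteq G_s^+\subseteq U_s^a,\qquad G_s^+\setminus G_s^-\subseteq Z_s.\tag{2}$$
This holds at $s=a$. Assume it at $s-1$, and write $\alpha=\alpha_{t-s}$.

Both $C_{s-1}(u)$ and $\tilde C_{s-1}(u)$ lie between $H^-_{s-1}(u)$ and $H^+_{s-1}(u)$. Consider a pair in $(H^+_{s-1}\setminus H^-_{s-1})\cap U_s^a$. Either it belongs to $U^a_{s-1}$, or it is joined by a two-step path in $U^a_{s-1}$ that uses an edge of $Z_{s-1}$. In both cases it belongs to $Z_s$.

Apply (C$_s$) with $j=t-s+1$ in the first case, and (C$_i$) for $i<s$ in the second. Each vertex is then in at most
$$O(\alpha_{t-s+1}K/\tau)=O(\tau\alpha K)=o(\alpha K)$$
such pairs. By (R$_s$), every pair $uw\in H^+_{s-1}$ with $D(u,w)\le e^{2\alpha}R_s(u)$ is in $U_s^a$. So, in this range of values, the true and shadow candidate sets differ in $o(\alpha K)$ elements.

Again by (R$_s$), there is a constant $c>0$ such that:

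- at least $K+c\alpha K$ true candidates have value at most $e^{\alpha/3}R_s(u)$;
- at most $K-c\alpha K$ true candidates have value at most $e^{-\alpha/3}R_s(u)$.

Replacing $D$ by $\tilde D$ changes each value by $O(\sigma_t)=O(\tau\alpha r_s)$. It follows that
$$|\log(\tilde R_s(u)/R_s(u))|\le\alpha/2.$$
This gives the first two parts of (2). For the third, it remains to consider an edge $uw\in G_s^+\setminus G_s^-$ that lies in $H^-_{s-1}$. For one endpoint, say $u$, we have $|\log(\tilde D(u,w)/\tilde R_s(u))|\le\alpha$. Hence $uw\in\operatorname{Crit}_s(2\alpha)$, which completes the induction.

Part (b) now follows from $G^+\subseteq U_t^a$ and (U$_a$), or from $\mathcal E_0$ if $t=0$.

For part (c), note that under $G^+\setminus G^-$ every vertex has $O(\tau^2K)$ neighbors, of which $O(\tau^2K^{0.99})$ lie in any $t$-cell. Together with (U$_a$)(i), this shows that only $O(\tau^2K^{1.99})$ two-step walks from $u$ to $V_Q$ are in $G^+$ but not in $G^-$. Since $\theta_t|Q|\asymp K^{1.99}$ and $f(X_u)=(1\pm O(\varepsilon))f(x_Q)$, the walk counts follow from (D$_t$).

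If $t<T$, passing from walks to distinct endpoints loses at most $K^{1.96}$ by (X$_t$). Including the edges of $G^+$ adds $O(K)$. Both terms are $o(\eta K^{1.99})$, which proves (c).

Finally, let $\mathcal F$ be the event that (b), (c), the degree bound on $P$ and the noise bound within tiles all hold. It is $\mathcal G$-measurable and contains $\mathcal E_t$. ∎

## Appendix C. Proof of Proposition 1

We use the following consequence of near uniformity. Let $g_w$ be $[0,1]$-valued functions determined by the conditioning. Let $\nu$ be the mean of $\sum_wg_w(X_w)$ when the positions are exactly uniform in their tiles. Conditioning on one position at a time bounds the moment generating function at $z$ by $\exp((e^z-1)(1\pm O(\varepsilon))\nu)$. Chernoff's argument then gives
$$\sum_wg_w(X_w)=(1\pm\eta)\nu\pm K^{0.1}\qquad\text{w.o.p.}\tag{3}$$
Near uniformity, and hence (3), persists if we also condition on some positions or on finer cells.

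### C.1 Initialization

The noise bound fails with probability at most $n^{-3}/2$. In-degrees are binomial with mean $K$, and the number of mutual choices at a vertex is binomial with mean $K^2/(n-1)$. Hence $G_0$ has degrees $(1\pm\eta)2K$ w.o.p.

For jumbledness we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $n\times n$ matrices have norm at most $b$, and that the mean of their sum has norm at most $\nu$. Then, for $x\ge e\nu$, the norm of the sum exceeds $x$ with probability at most $n(e\nu/x)^{x/b}$.

Apply this to $z_vz_v^\top$, where $z_v$ is the centered indicator vector of $B_0(v)$. We may take $b=K$ and $\nu=2K$. The centered directed adjacency matrix therefore has norm at most $L\sqrt K$ w.o.p. So $G_0$ is $(2K/(n-1),\,2L\sqrt K)$-jumbled.

Next, condition on the edges at $v$. Any $k$ other edges are all present with probability at most $(3K/n)^k$. Take $k=\lceil L\rceil$. The probability that $k$ vertices outside $G_0(v)\cup\{v\}$ each have two neighbors in $G_0(v)$ is at most $(O(K^4/n))^k$. The probability that $G_0(v)$ spans $k$ edges is at most $(O(K^3/n))^k$. Thus $\operatorname{exc}(G_0,v)=O(KL)$ w.o.p.

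In particular, $|G_0^2(v)|=(1\pm O(\eta))4K^2$. The positions are independent of $G_0$, so the Chernoff bound gives (D$_0$).

### C.2 The Envelope

From now on fix $t<T$. We apply Lemma 1, prove concentration conditionally on $\mathcal G$ on the event $\mathcal F$, and draw conclusions about the true run on $\mathcal E_t$.

Use the standard tiling. Let $Y^s_w$ be the center of the standard $s$-cell containing $X_w$. Put $\hat U_t=G^+$ and $J_s=\hat U_s\cup\hat U_s^2$. For $s>t$, let $\hat U_s$ consist of the pairs $uw\in J_{s-1}$ with
$$\|Y_u^s-Y_w^s\|\le(1+2\delta)\max\{\rho_s(Y_u^s),\rho_s(Y_w^s)\}.$$
Then $U_s^t\subseteq\hat U_s$. Moreover, $J_{s-1}$ is determined by $\mathcal G$ and the $(s-1)$-cells. We reveal the cells one level at a time, for $s=t+1,\dots,t+m$.

**Degrees.** Suppose that each $u$ has at most $(1+O(\delta))\theta_{s-1}(X_u)\sigma_{s-1}^d$ neighbors under $J_{s-1}$ in its own standard $(s-1)$-cell and in each adjacent one. For $s=t+1$ this is Lemma 1(c).

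By (3), each $u$ then has at most $(1+O(\delta))\theta_{s-1}(X_u)\sigma_s^d$ neighbors under $\hat U_s$ in every standard $s$-cell. The cells that can contain these neighbors have total volume $(1+O(\delta))\rho_s(X_u)^d$. So the degree is at most $(1+O(\delta))K$.

Multiplying the degree bound by the bound per cell gives the hypothesis for $J_s$, because $\theta_s=K\theta_{s-1}$. This proves (i).

**Jumbledness.** By induction and Lemma 2, $J_{s-1}$ has degrees $O(K^2)$ and is $(p,K^{1.11})$-jumbled with
$$p=(1+O(\delta))\,\pi_{s-1}\,p_s/p_{s-1}.$$
Partition the torus into cubes of side $\asymp r_s$. Edges of $\hat U_s$ can join a cube to only $O(1)$ cubes. A point falls in a given pair of cubes with conditional probability $O(r_s^d/\sigma_{s-1}^d)=O(K^{-0.99})$.

Apply Lemma 3(a) to each such pair of cubes, and sum using Cauchy–Schwarz. This shows that $\hat U_s$ is $((1+\delta)^2p,\,O(K^{0.52}))$-jumbled. For a large enough $c_2$, this proves (ii).

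**Random marks.** Add $M$ to the conditioning. By the Chernoff bound, each vertex has $O(\mu K^{0.99})$ neighbors per $s$-cell under $M\cap\hat U_s$. The same holds under $\hat U_{s-1}\cap\hat U_s$ by (3), since each of $O(K)$ old neighbors falls in a given $s$-cell with probability $O(1/K)$.

Suppose that the descendants in $\hat U_i$ obey this bound. Then $O(\mu K^{1.99})$ two-step paths from a vertex into a given $i$-cell use a descendant edge. Revealing the next level of cells divides this count by $\asymp K$, by (3). So the required thinness holds w.o.p. jointly over $M$ and the data. Markov's inequality gives (iii).

**Excess.** If $t+1<T$, then $p_{t+1}\le K^{-1.1}$. All two-step walks from $v$ in $\hat U_{t+1}$ stay in one of polynomially many fixed balls of radius $O(r_{t+1})$. Apply Lemma 3(b) to $J_t$ and the points in each ball. This gives
$$\operatorname{exc}(\hat U_{t+1},v)=O(K^{1.95}).\tag{4}$$

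### C.3 The Radii and a Maximum Principle

Apply Lemma 1 to each of the $2^d$ tilings. For a tile $Q$ and $u\in V_Q$, define
$$\vartheta(u)=|H^-(u)\cap V_Q|/|Q|,\qquad \varrho(u)=(K/\vartheta(u))^{1/d}.$$
These numbers are $\mathcal G$-measurable, and
$$\vartheta(u)=(1\pm(\delta_t+\eta))\,\theta_t(x_Q).\tag{5}$$

Condition on $X_u$, and suppose that it has sup-distance at least $\sigma_t/8$ from the boundary of $Q$. All candidates at distance $O(r_{t+1})$ then lie in $Q$. For each $w\in H^\pm(u)\cap V_Q$, the condition $\log D(u,w)\in I$ places $X_w$ in a shell. The known noise changes the volume of that shell by a factor $1\pm O(\eta)$.

Apply (3) to a fine grid of shells and balls, and use $H^-(u)\subseteq C_t(u)\subseteq H^+(u)$. We obtain the interval counts in (R$_{t+1}$), together with
$$R_{t+1}(u)=(1\pm O(\eta))\,\varrho(u).\tag{6}$$
Every point is central in some tiling, so (R$_{t+1}$) holds. Consequently $G_{t+1}\subseteq U^t_{t+1}$, and (4) gives (X$_{t+1}$) when it is required.

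To prove (D$_{t+1}$), let $v$ be central in $Q$. Let $Q'$ be a $(t+1)$-cell within sup-distance $\sigma_{t+1}$ of $X_v$. Let $N$ be the number of two-step walks in $G_{t+1}$ from $v$ to $V_{Q'}$. By (3), applied to all $(t+1)$-cells inside $Q$,
$$|H^\pm(u)\cap V_{Q'}|=(1\pm O(\eta))\,\vartheta(u)|Q'|\qquad\text{for all }u\in V_Q.\tag{7}$$
In the two bounds below, $C$ is a large constant and we apply (3) conditionally on $X_v$.

*Lower bound.* Suppose that $u\in H^-(v)$ and $\|X_u-X_v\|\le(1-C\eta)\varrho(u)$. By (6), the list $B_{t+1}(u)$ contains $v$ and all of $H^-(u)\cap V_{Q'}$. By (7) and (3),
$$\frac N{|Q'|}\ge(1-O(\eta))\sum_{u\in H^-(v)\cap V_Q}\frac{\vartheta(u)\varrho(u)^d}{|Q|}=(1-O(\eta))\,K\vartheta(v).$$

*Upper bound.* Every $u\in G_{t+1}(v)$ lies in $H^+(v)\cap V_Q$ and satisfies $\|X_u-X_v\|\le(1+C\eta)\max\{\varrho(u),\varrho(v)\}$. Also,
$$\vartheta(u)\max\{\varrho(u),\varrho(v)\}^d=K\max\{1,\vartheta(u)/\vartheta(v)\}.$$
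By (7) and (3),
$$\frac N{|Q'|}\le(1+O(\eta))\sum_{u\in H^+(v)\cap V_Q}\frac{K\max\{1,\vartheta(u)/\vartheta(v)\}}{|Q|}\le(1+O(\eta))\,K\max_{u\in V_Q}\vartheta(u).$$

So, up to a factor $1\pm O(\eta)$, the new density lies between $K$ times the smallest and $K$ times the largest old density. By (5), its relative error is at most $\delta_t+O(\eta)$. The implied constant does not depend on $t$ or $c_1$. For a large enough $c_1$, this proves (D$_{t+1}$).

### C.4 Close Decisions

Put $s=t+1$, fix $j$, and let $\alpha=2\alpha_j$. We cover $\operatorname{Crit}_s(\alpha)$ by independent random marks.

Condition on $X$, on $B_0$, and on the censored values $\max\{D(u,w),\sigma_t\}$ of all pairs. Run $t$ rounds on these censored values. On $\mathcal E_t$, all earlier radii exceed $\sigma_t$, so this run has the true lists and the true candidate sets $C_t(u)$. The values that remain hidden are independent, each conditioned to be at most $\sigma_t$.

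Choose a constant $C'$ such that $\log r_s+[-C',C']$ contains $\log\rho_s(x)+[-1,1]$ for all $x$. Cover this range by consecutive bins of length $\alpha$. First reveal all values $\log D$ below the range. Then reveal the contents of the bins in increasing order.

The density of $\log D$ changes by a factor of at most $e$ over any interval of length $\tau$, and the range lies far below $\log\sigma_t$. So a pair that is still hidden falls in the next bin with conditional probability at most $e\alpha/\tau$, independently of the other pairs.

Let $C$ be the upper constant in the interval counts of (R$_s$). Open a *window* for $u$ at the first bin boundary by which $K-2C\alpha K$ of its candidate values have appeared. By (R$_s$), this boundary lies between $\log R_s(u)-O(\alpha)$ and $\log R_s(u)-\alpha$. Keep the window open for $k$ bins. For a large enough constant $k$, it covers $\log R_s(u)+[-\alpha,\alpha]$.

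For each pair, at most $2k$ bins occur while a window of one of its endpoints is open. Give the pair $2k$ independent uniform variables on $[0,1]$. In each of these bins, decide whether the pair falls there by comparing its next unused variable with the conditional probability. This preserves the joint law, because the open windows are determined by earlier bins.

Mark the pair if one of its variables is at most $e\alpha/\tau$. The marks are independent of each other and of the conditioning. After adding further independent marks, their rate is a power of two $\mu\asymp\alpha/\tau$. On $\mathcal E_t$ and (R$_s$), they cover $\operatorname{Crit}_s(\alpha)$.

The conditioning determines the envelopes of the censored run, and whether (U$_a$)(iii) holds for them. When it holds, the marks together with $U^a_{s-1}$ are $O(\mu)$-thin except with probability $n^{-10}$. A union bound over the $O(1)$ choices of $a$ and $j$ proves (C$_s$). ∎

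## Appendix D. Proof of Proposition 2 and Corollary 1

Put $p=p_{T+1}>K^{-0.1}$ and $\rho^*(x)=(K/(nf(x)))^{1/d}$. Ordinary Chernoff bounds give the following w.o.p.

- For fixed $c>0$, every ball with center $x$ and radius $c\rho^*(x)$ contains $(1+o(1))c^dK$ points.
- Every $T$-cell $Q$ contains $(1+o(1))nf(x_Q)|Q|\asymp K^{1.99}/p$ points.

With the noise bound, the first statement shows that $B^*(v)$ has radius $(1+o(1))\rho^*(X_v)$. Since $p\le K^{0.9}$, we also have $\rho^*=o(\sigma_T)$. So $B^*(v)$ lies in a single $T$-cell, and (U$_{T-1}$)(i) gives $|B_T(v)\cap B^*(v)|=O(K^{0.99})$.

**Most pairs share many candidates.** Apply Lemma 1 at time $T$. Fix a tile $Q$ and put $N=|V_Q|$. Let $A$ be the adjacency matrix of $G^-$ and let $\Gamma=A^2$. By Lemmas 1 and 2, $\Gamma$ is $((1+o(1))p,\,K^{1.11})$-jumbled. For $u\in V_Q$, they also give
$$\sum_{x\in V_Q}\Gamma_{ux}=(1+o(1))pN,\qquad \sum_x\Gamma_{ux}^2\lesssim pK^2+K^{2.1}\lesssim K^{0.21}p^2N.\tag{8}$$

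Let $S_u=\{x\in V_Q:\Gamma_{ux}>0\}$. By Cauchy–Schwarz, $|S_u|\gtrsim K^{-0.21}N$. Fix $v\in V_Q$ and define
$$g(w)=\sum_{x\in S_v}\Gamma_{wx},\qquad W_v=\{w\in V_Q:g(w)\ge p|S_v|/2\}.$$
We sum $g$ over $V_Q$, using (8) for the total and jumbledness on $W_v$:
$$(1-o(1))p|S_v|N\le(1+o(1))p|S_v||W_v|+K^{1.11}\sqrt{|S_v|N}+\tfrac12p|S_v|(N-|W_v|).$$
The middle term on the right is $o(p|S_v|N)$, because $pN\asymp K^{1.99}$. Hence $|W_v|=(1-o(1))N$. For $w\in W_v$, Cauchy–Schwarz and (8) give
$$|S_v\cap S_w|\ge\frac{g(w)^2}{\sum_x\Gamma_{wx}^2}\gtrsim K^{-0.63}N.\tag{9}$$
All of these sets are $\mathcal G$-measurable.

**Rounds $T+1$ and $T+2$.** Let $v$ be central in $Q$, and write $\rho^*=\rho^*(X_v)$. By (3), only $o(K)$ points outside $W_v$ lie within distance $1.1\rho^*$ of $X_v$.

Take $w\in W_v\setminus\{v\}$ within this distance, and condition on $X_v$ and $X_w$. By (3) and (9), the ball of radius $\rho^*/4$ around their midpoint contains $\gtrsim K^{0.37}$ points of $S_v\cap S_w$. Choose such a point $x\notin\{v,w\}$.

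This point is within $0.8\rho^*$ of both $X_v$ and $X_w$, so it is a true neighbor of both. It is also a candidate of both at time $T$. Hence $x\in B_{T+1}(v)\cap B_{T+1}(w)$, and so $w\in C_{T+1}(v)$.

Thus $C_{T+1}(v)$ contains all but $o(K)$ of the points within $1.1\rho^*$ of $X_v$. It follows that $B_{T+2}(v)$ misses only $o(K)$ true neighbors and has radius at most $1.2\rho^*$. Radii never increase, so $G_t$ has degrees $O(K)$ for $t\ge T+2$.

**Round $T+3$.** Let $w\in B^*(v)$ be arbitrary. The ball of radius $\rho^*/4$ around the midpoint of $X_v$ and $X_w$ contains $\gtrsim K$ points that are true neighbors of both. All but $o(K)$ of them belong to $B_{T+2}(v)\cap B_{T+2}(w)$. So $w\in C_{T+2}(v)$, and therefore $w\in B_{T+3}(v)$. This proves Proposition 2.

For Corollary 1, the $\lfloor K/2\rfloor$ unperturbed nearest neighbors of $v$ lie within distance $(2^{-1/d}+o(1))\rho^*(X_v)$. By the noise bound, they belong to $B^*(v)$. ∎

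## Appendix E. Technical Lemmas

**Lemma 2 (Squaring).** *Let $A$ be $(p,\Lambda)$-jumbled with row sums at most $\Delta$. For $y\ge0$,*
$$\|Ay\|_2\le\sqrt{p\Delta}\,\|y\|_1+\Lambda\|y\|_2.$$
*Moreover, $A^2$ is $((1+\delta)p\Delta,\ 2\Lambda^2/\delta)$-jumbled.*

*Proof.* Apply jumbledness to $y$ and $Ay$. This gives $\|Ay\|_2^2\le p\Delta\|y\|_1^2+\Lambda\|y\|_2\|Ay\|_2$, which implies the first claim.

Suppose first that $\sqrt{p\Delta}\|y\|_1\le\Lambda\|y\|_2/\delta$. Then $\|Ay\|_2\le2\Lambda\|y\|_2/\delta$, and the second claim follows by applying jumbledness to $x$ and $Ay$.

Otherwise, let $z=(Ay-p\|y\|_1\mathbf 1)_+$. Jumbledness applied to $z$ and $y$ gives $\|z\|_2\le\Lambda\|y\|_2$. The support of $z$ has size at most $\Delta/p$, so $\|z\|_1\le\delta\Delta\|y\|_1$. Therefore
$$x^\top A^2y\le p\Delta\|x\|_1\|y\|_1+x^\top Az\le(1+\delta)p\Delta\|x\|_1\|y\|_1+\Lambda^2\|x\|_2\|y\|_2.\qquad∎$$

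**Lemma 3 (Sampling).** *Let $J$ be a fixed $(p,K^{1.11})$-jumbled graph with degrees $O(K^2)$. Let $W$ be a random vertex set. Suppose that each vertex belongs to $W$ with probability at most $q\asymp K^{-0.99}$, conditionally on the membership of all other vertices. Then w.o.p.:*

*(a) $J[W]$ is $((1+\delta)^2p,\ K^{0.52})$-jumbled.*

*(b) If $p\le2K^{-1.1}$, then $\operatorname{exc}(J[W],v)=O(K^{1.95})$ for all $v\in W$.*

*Proof.* Write $e(S,S')=\mathbf 1_S^\top J\mathbf 1_{S'}$. Let $N_h(S)$ be the set of vertices with at least $h$ neighbors in $S$.

For a fixed set $Y$, an exponential moment gives $\Pr(|Y\cap W|\ge2q|Y|+z)\le e^{-z}$. By a union bound, w.o.p. every nonempty set $F$ and every $h\ge1$ satisfy
$$|N_h(F)\cap W|\le2q|N_h(F)|+L^2|F|.\tag{10}$$
In particular, every vertex has $O(K^{1.01})$ neighbors in $W$.

*Part (a).* We first restrict one side to $W$. Fix $S$. Suppose that every vertex has at most $\Delta'$ neighbors in $S$, and that
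$$e(S,S')\le p'|S||S'|+\Lambda'\sqrt{|S||S'|}\qquad\text{for all }S'\subseteq[n].$$
We claim that, on the event (10), every $S'\subseteq W$ satisfies
$$e(S,S')\le(1+\delta)p'|S||S'|+\Lambda''\sqrt{|S||S'|},\qquad \Lambda''^2\lesssim\frac{L^3}{\delta^2}\big(q\Lambda'^2+\Delta'\big).\tag{11}$$

Take an integer $h$ with $\max\{1,(1+\delta)p'|S|\}\le h\le\Delta'$. Sample $F\subseteq S$ at rate $\kappa=\min\{1,CL/(\delta^2h)\}$, where $C$ is a large constant. By the Markov and Chernoff inequalities, some outcome satisfies $|F|\le2\kappa|S|$ and
$$N_h(S)\subseteq Y\subseteq N_{(1-\delta/4)h}(S),\qquad\text{where }Y=N_{\lceil(1-\delta/8)\kappa h\rceil}(F).$$
Since $p'|S|\le(1-\delta/2)h$, the assumed bound on $e(S,Y)$ gives $|Y|\le16\Lambda'^2|S|/(\delta h)^2$. Now (10) and $h\le\Delta'$ give
$$|N_h(S)\cap W|\le\frac{b|S|}{h^2},\qquad b=O\big(L^3\delta^{-2}(q\Lambda'^2+\Delta')\big).$$
Consider the vertices of $W$ with at least $(1+\delta)p'|S|$ neighbors in $S$. The $i$-th largest of their degrees into $S$ is at most $\sqrt{b|S|/i}$. Summing over $i\le|S'|$ proves (11).

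We have $L^3/\delta^2\le K^{0.005}$. Apply (11) to all $S\subseteq[n]$, with $\Lambda'=K^{1.11}$ and $\Delta'=O(K^2)$. This gives $\Lambda''^2\lesssim K^{2.005}$.

By symmetry, this conclusion supplies the hypothesis of (11) for all $S\subseteq W$, now with $\Delta'=O(K^{1.01})$. A second application gives
$$e(S,S')\le(1+\delta)^2p|S||S'|+O(K^{0.51})\sqrt{|S||S'|}\qquad\text{for }S,S'\subseteq W.$$
Finally, integrate over the level sets of $x$ and $y$. Part (a) follows from
$$\int_0^\infty|\{i:x_i>z\}|\,dz=\|x\|_1,\qquad\int_0^\infty\sqrt{|\{i:x_i>z\}|}\,dz\lesssim\sqrt L\,\|x\|_2.$$

*Part (b).* List $J(v)$ as $u_1,u_2,\dots$, and reveal membership in $W$ in this order. Let $Z_i$ be the union of the sets $J(u_k)$ over $k<i$ with $u_k\in W$. Then
$$\operatorname{exc}(J[W],v)=\sum_{i:\,u_i\in W}|J(u_i)\cap Z_i\cap W|.\tag{12}$$

Call $u_i$ *crowded* if $|J(u_i)\cap Z_i|\ge K^{1.93}$. The final union $Z$ has size $O(K^{3.01})$, so $p|Z|=O(K^{1.91})$. By jumbledness, the number of crowded vertices is
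$$O\big(K^{2.22}|Z|/K^{3.86}\big)=O(K^{1.37}).$$

Whether $u_i$ is crowded is known before its membership is revealed. The exponential moment bound above, in its supermartingale form, therefore shows that w.o.p. only $O(K^{0.38})$ crowded vertices belong to $W$. They contribute $O(K^{1.39})$ to (12).

Once membership is known for all of $J(v)$, the sets $(J(u_i)\cap Z_i)\setminus J(v)$ are fixed. If $u_i$ is not crowded, its set has $O(K^{0.94})$ members in $W$ w.o.p. These sets contribute $O(K^{1.01}K^{0.94})=O(K^{1.95})$ in total.

The remaining terms of (12) count edges inside $J(v)\cap W$. By part (a), there are $O(pK^{2.02}+K^{1.53})$ of these. This proves (b). ∎
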